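Claude

*Autonomous unpublished manuscript*

Research Article

# A Multivariate Prediction-Correction Method for Large-Scale Monotone Equations and Its Complexity under a One-Sided Secant Condition

Joining coordinatewise step sizes to a hyperplane projection scheme, this paper gives a prediction-correction method for a solvable system $g(x)=0$ of $n$ continuous monotone equations. It has three properties. (1) The distance to every solution is nonincreasing, and the whole sequence converges to a solution. (2) It uses only values of $g$ and $O(n)$ storage. (3) Suppose that, on every secant, a fixed weighted majority of the coordinatewise difference quotients of $g$ are at least $-L$, and that $g$ is locally Hölder continuous with any exponent. Then, from distance $D$, a residual $\varepsilon$ is reached in $O((LD/\varepsilon)\log(2n+LD/\varepsilon))$ evaluations plus a polylogarithmic term, and the Hölder constant affects only the latter. For smooth $g$, one may take for $L$ twice a bound on the norm of the off-diagonal part of the Jacobian. In high dimension, the leading term is optimal among deterministic methods up to the logarithm. On an explicit family, the method needs $O(\log^3 n)$ evaluations while every linear-span method needs more than $n$.

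## 1. Introduction

We consider the system

$$g(x)=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, meaning that $\langle g(x)-g(x'),x-x'\rangle\ge0$ for all $x,x'$. The solution set $X^*$ is assumed nonempty. Coordinates are written as superscripts and norms are Euclidean.

Such systems include optimality conditions of convex and convex-concave problems and discretized semilinear elliptic equations. Solodov and Svaiter [1] solved (1) by projecting onto separating hyperplanes, and Zhang and Zhou [2] combined that scheme with a spectral step. Yu, Niu, Ma, and Song [3] used the multivariate spectral step of [4], which gives each coordinate its own step size. Their main theorem states that the iterates converge to a solution without Lipschitz continuity. It gives no rate, and so does not show what is gained by having $n$ step sizes. A recent convergence theorem of the same kind is in [5].

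If $g$ is $L_1$-Lipschitz and a solution lies within distance $D$, the anchored methods of Yoon and Ryu [6] and Lee and Kim [7] reach $\|g\|\le\varepsilon$ in $O(L_1D/\varepsilon)$ evaluations, which is optimal in high dimension. Sun, Zhang, and Zhao [8] recently combined this rate with convergence for merely continuous maps, and theirs is the closest result to ours. Adaptive methods for Hölder maps [9, 10] have bounds polynomial in the Hölder constant. Ellipsoid methods [11] depend logarithmically on the Lipschitz constant, but use quadratic storage and a number of evaluations polynomial in $n$. Learned scalings have been analyzed for smooth convex minimization [12, 13] and for Lipschitz monotone equations [14].

Here we show that coordinatewise step sizes allow Lipschitz continuity to be replaced by a one-sided condition on the quotients $y^i/s^i$ used in [3]. Fix $q\in(0,1/2)$. The condition is that, for some $L\ge0$ and all $x,x'\in\mathbb R^n$, the vectors $s=x-x'$ and $y=g(x)-g(x')$ satisfy

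$$\sum_{i:\ y^is^i<-L(s^i)^2}(s^i)^2\le q\|s\|^2. \tag{2}$$

No upper bound is imposed on the quotients. For example, (2) holds with $q=1/4$ and $L=2L_0$ if $g$ is the sum of an arbitrary separable nondecreasing map and an $L_0$-Lipschitz map. Splitting methods such as [8] can exploit such a sum when they are given the Lipschitz part and the resolvent of the other part. Our method sees only $g$, and no decomposition need exist. It keeps the convergence conclusion of [3] under the same hypotheses. Under (2), it attains the accelerated bound with $L$ in place of $L_1$, up to the logarithmic terms specified in Theorem 9. We know of no earlier bound of this type.

Several ingredients are borrowed. The outer iteration is a variant of the hybrid projection-proximal method [15]. The acceleration is Halpern's iteration [16, 17], and its potential function and its use with inexact resolvents follow Diakonikolas [18]. Adapting step sizes from signs goes back to Kesten [19] and to the Rprop rule [20]. Sign-based nonlinear Jacobi methods appear in [21], and a probabilistic majority assumption on signs appears in [22]. The main new tool is Lemma 5, a deterministic estimate for a rule of Rprop type that is valid for arbitrary sequences of signs.

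Section 2 presents the method and proves its convergence and complexity. Section 3 gives examples and lower bounds, and Section 4 concludes.

## 2. Multivariate Prediction-Correction Method

We first recall the projection scheme of [1]. By monotonicity, for any $z$ the half-space

$$H(z)=\{x:\langle g(z),x-z\rangle\le0\} \tag{3}$$

contains $X^*$. One predicts a point $z_k$ and corrects $x_k$ by projecting it onto $H(z_k)$.

Our prediction is an approximate zero of a map $G(z)=z-x+\tau g(z)$ with $\tau>0$. By Minty's theorem [23], $I+f$ is a bijection of $\mathbb R^n$ whenever $f$ is continuous and monotone. Hence $G$ has a unique zero $u$, and monotonicity gives

$$\langle G(z),z-u\rangle\ge\|z-u\|^2,\qquad \|z-u\|\le\|G(z)\|. \tag{4}$$

The prediction uses two procedures. Put $\operatorname{sgn}0=1$ and

$$\gamma=\frac{1-2q}{5},\qquad K=\lceil26\gamma^{-3}\rceil,\qquad \beta=\frac{\gamma}{12}.$$

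*Procedure 1 (sign search $\mathcal S(F,c,\eta,T)$).* Set $\eta^i=\eta$ for all $i$, and perform $T$ rounds of the following form.

(a) Repeat $K$ times: evaluate $F(c)$, and replace every $c^i$ by $c^i-\eta^i\operatorname{sgn}F^i(c)$.

(b) For each $i$, double $\eta^i$ if the net change of $c^i$ in this round exceeds $\gamma K\eta^i$ in absolute value. Otherwise divide $\eta^i$ by $1+\beta$.

Return the average of the $KT$ points at which $F$ was evaluated.

*Procedure 2 (anchored search $\mathcal A(G,x,\rho,N)$).* Write $F_v(c)=c-v+G(c)/N$, and set

$$M=200N,\qquad \eta=\frac{\rho}{\sqrt n\,M^2},\qquad T=\left\lceil5200\gamma^{-3}\log(2+5\sqrt n\,M^2)\right\rceil.$$

(a) Starting from $v_1=x$ and $r_0=0$, compute for $j=1,\dots,M$

$$c_j=\mathcal S(F_{v_j},v_j-r_{j-1},\eta,T),\qquad r_j=v_j-c_j,\qquad v_{j+1}=\frac{x+jc_j}{j+1}.$$

(b) For $l=0,\dots,M-1$, compute $c_{M+l+1}=\mathcal S(F_{v_M},c_{M+l},2^{-l}\eta,T)$. Return $c_{2M}$.

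Procedure 2 makes $E(N)=2MKT=O_q(N\log(2nN))$ evaluations, where $O_q$ hides a factor depending only on $q$.

*Algorithm 3.* Given $x_0$ with $g(x_0)\ne0$, $\rho_0>0$, and $q\in(0,1/2)$, set $\varepsilon_0=\|g(x_0)\|$, $\tau_0=\rho_0/\varepsilon_0$, and $k=0$.

*Step 1.* Set $\rho_k=\tau_k\varepsilon_k$ and $G_k(z)=z-x_k+\tau_kg(z)$.

*Step 2 (prediction step).* For $N=1,2,4,\dots$, generate the safeguard points $w_1,\dots,w_N$ given by

$$w_1=x_k,\qquad w_{j+1}=w_j-\frac{\rho_k}{j}\frac{G_k(w_j)}{\|G_k(w_j)\|},$$

and then the point $\mathcal A(G_k,x_k,\rho_k,N)$. Test these points as they are generated, and let $z_k$ be the first one satisfying

$$\|G_k(z_k)\|\le\rho_k/32. \tag{5}$$

If $g(z_k)=0$, stop.

*Step 3 (correction step).* Project $x_k$ onto $H(z_k)$:

$$x_{k+1}=x_k-\frac{\max\{0,\langle g(z_k),x_k-z_k\rangle\}}{\|g(z_k)\|^2}\,g(z_k).$$

*Step 4.* Set $\varepsilon_{k+1}=\|g(z_k)\|+\varepsilon_k/8$. Set $\tau_{k+1}=\tau_k$ if $\varepsilon_{k+1}\le\varepsilon_k/2$, and $\tau_{k+1}=2\tau_k$ otherwise.

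*Step 5.* Increase $k$ by one and return to Step 1.

The algorithm stores a fixed number of vectors and performs $O(n)$ operations per evaluation. It is not given $L$, a modulus of continuity, or the distance to $X^*$. We assume below that it does not stop, since a stop yields an exact solution. The first lemma shows that it is well defined, and does not use (2).

**Lemma 4.** *Step 2 always terminates. If $u_k$ is the zero of $G_k$, then*

$$\|x_{k+1}-z_k\|\le\rho_k/32,\qquad \|x_k-u_k\|\le\rho_k,\qquad \varepsilon_{k+1}\le\tfrac54\varepsilon_k. \tag{6}$$

*Moreover, $\tau_{k+1}=2\tau_k$ only if $\|x_{k+1}-x_k\|>\rho_k/4$. Consequently,*

$$\rho_{k+1}\le\max\{\rho_k/2,\ 10\|x_{k+1}-x_k\|\}. \tag{7}$$

*Proof.* Suppose that no $w_j$ passes the test. By (4),

$$\|w_{j+1}-u_k\|^2\le\|w_j-u_k\|^2-\frac{2\rho_k}{j}\frac{\|w_j-u_k\|^2}{\|G_k(w_j)\|}+\frac{\rho_k^2}{j^2}.$$

Thus $\{w_j\}$ and $\{G_k(w_j)\}$ are bounded, and $\sum_j\|w_j-u_k\|^2/j<\infty$. A subsequence tends to $u_k$ and eventually passes the test, a contradiction.

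The projection onto $H(z_k)$ is nonexpansive and sends $z_k+\tau_kg(z_k)=x_k+G_k(z_k)$ to $z_k$. With (5), this gives the first inequality in (6).

The second holds for $k=0$ by (4). For later indices, (4) gives

$$\begin{aligned}\|x_{k+1}-u_{k+1}\|&\le\|x_{k+1}-z_k\|+\|G_{k+1}(z_k)\|\\&\le\rho_k/16+\tau_{k+1}\|g(z_k)\|\le\rho_{k+1}.\end{aligned}$$

The third follows from

$$\tau_k\|g(z_k)\|\le\|x_k-u_k\|+\|u_k-z_k\|+\|G_k(z_k)\|\le\tfrac{17}{16}\rho_k.$$

If $\tau_k$ is doubled, then $\|g(z_k)\|>3\varepsilon_k/8$, so

$$\|x_k-x_{k+1}\|\ge\tau_k\|g(z_k)\|-\|G_k(z_k)\|-\|x_{k+1}-z_k\|>\rho_k/4.$$

In this case $\rho_{k+1}\le\frac52\rho_k$. Otherwise $\rho_{k+1}\le\rho_k/2$. This proves (7). □

We next examine one coordinate during one round of Procedure 1. Put $W=9K$ and $B=13K/\gamma^2$, and define

$$h(w)=\begin{cases}w/3,&0\le w\le W,\\ \frac W3\left(1+\log\frac wW\right),&w>W,\end{cases}\qquad \Phi(e,\eta)=e^2h(|e|/\eta)+B\eta^2.$$

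The function $h$ is increasing and concave, with $wh'(w)=\min\{w,W\}/3$ and $h(w)\le3K\log(2+w)$.

**Lemma 5.** *Let $e_0\in\mathbb R$, $\eta>0$, and $e_{t+1}=e_t-\eta\sigma_t$ for arbitrary signs $\sigma_0,\dots,\sigma_{K-1}\in\{-1,1\}$. Let $\eta_+=2\eta$ if $|e_K-e_0|>\gamma K\eta$, and $\eta_+=\eta/(1+\beta)$ otherwise. Then*

$$\sum_{t<K}\sigma_te_t|e_t|+\Phi(e_K,\eta_+)-\Phi(e_0,\eta)\le4\gamma\sum_{t<K}e_t^2. \tag{8}$$

*Proof.* By homogeneity assume $\eta=1$. Write $S=\sum_{t<K}e_t^2$, $b=|e_K-e_0|\le K$, and $w=|e_K|$. Taylor's formula for $|e|^3/3$ gives

$$\sigma_te_t|e_t|\le\tfrac13|e_t|^3-\tfrac13|e_{t+1}|^3+|e_t|+1,$$

and $|e_t|+1\le\gamma e_t^2+1/\gamma$.

The function $\psi(v)=v^3/3-v^2h(v)$ vanishes on $[0,W]$ and satisfies $0\le\psi'(v)\le v^2$. Hence $\Theta=\psi(|e_0|)-\psi(w)$ is at most $be_0^2$, and it is nonpositive if $|e_0|\le W$. Summing over $t$, we bound the left side of (8) by

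$$\gamma S+\frac K\gamma+\Theta+w^2\big(h(w/\eta_+)-h(w)\big)+B(\eta_+^2-1). \tag{9}$$

Note also that $|e_0|>W$ implies $|e_t|\ge\frac89|e_0|\ge8K$ for all $t\le K$. There are two cases.

(i) $b>\gamma K$, so $\eta_+=2$. The difference

$$h(w)-h(w/2)=\int_{1/2}^1\frac{\min\{tw,W\}}{3t}\,dt$$

is nonnegative and nondecreasing in $w$, and equals $4K/3$ at $w=8K$. If $|e_0|>W$, it follows that

$$w^2\big(h(w)-h(w/2)\big)\ge\tfrac{64}{81}\cdot\tfrac43Ke_0^2\ge\Theta.$$

So the third and fourth terms of (9) have a nonpositive sum, whether or not $|e_0|>W$.

The integer $b$ is at least $2$, and $e_0,\dots,e_{K-1}$ include $b$ consecutive terms of an arithmetic progression with difference $1$. Therefore $S\ge b(b^2-1)/12\ge b^3/16$, and

$$\gamma S\ge\gamma^4K^3/16\ge40K/\gamma^2\ge3B+K/\gamma.$$

Thus (9) is at most $2\gamma S$.

(ii) $b\le\gamma K$, so $\eta_+=1/(1+\beta)$. If $|e_0|>W$, then $S\ge\frac{64}{81}Ke_0^2$. Hence $\Theta\le2\gamma S$ whether or not $|e_0|>W$.

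By concavity, the fourth term of (9) is at most $\beta w^2\min\{w,W\}/3$. For $w<2$ this is at most $1$. For $w\ge2$, we have $|e_{K-j}|\ge w/2$ whenever $1\le j\le\min\{K,\lfloor w/2\rfloor\}$, and there are at least $\min\{w,W\}/9$ such $j$. Then $S\ge w^2\min\{w,W\}/36$, and the fourth term is at most $12\beta S=\gamma S$.

Finally, $B(1-\eta_+^2)\ge B\beta\ge K/\gamma+1$. Thus (9) is at most $4\gamma S$. □

Summing (8) over the coordinates shows that a weighted majority of correct signs is enough to locate a zero.

**Lemma 6.** *Assume (2). Let $G(z)=z-x+\tau g(z)$, let $N\ge\max\{1,\tau L\}$, and let $J(v)$ be the unique zero of $F_v$. If $d=\|c-J(v)\|$, then*

$$\|\mathcal S(F_v,c,\eta,T)-J(v)\|^2\le\frac{13}{\gamma^3T}\Big(n\eta^2+d^2\log(2+d/\eta)\Big). \tag{10}$$

*Proof.* At an evaluation point $p$, put $e=p-J(v)$, $y=g(p)-g(J(v))$, and $\sigma^i=\operatorname{sgn}F_v^i(p)$. Then

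$$NF_v(p)=(N+1)e+\tau y.$$

If $\sigma^ie^i<0$, then $e^i\neq0$ and $F_v^i(p)e^i\le0$, whence $y^ie^i<-L(e^i)^2$. By (2),

$$\sum_i\sigma^ie^i|e^i|\ge(1-2q)\|e\|^2=5\gamma\|e\|^2.$$

Sum (8) over all coordinates and all rounds. Since $\Phi\ge0$, the errors $e_0,\dots,e_{KT-1}$ at the evaluation points satisfy

$$\gamma\sum_{t<KT}\|e_t\|^2\le\sum_i\Phi(e_0^i,\eta)\le3Kd^2\log(2+d/\eta)+nB\eta^2.$$

Dividing by $\gamma KT$ and using convexity of the squared norm gives (10). □

Each sign search in Procedure 2 is only guaranteed to reduce its initial error by a constant factor. The next lemma shows that, because of the warm start $v_j-r_{j-1}$, this suffices for acceleration.

**Lemma 7.** *Under the assumptions of Lemma 6, suppose that the zero $u$ of $G$ satisfies $\|x-u\|\le\rho$. Then $\mathcal A(G,x,\rho,N)$ lies within $2^{-M}\rho$ of a point $\bar u$ with $\|G(\bar u)\|\le3\rho/200$.*

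*Proof.* Put $R(v)=v-J(v)=G(J(v))/N$. Then $R(u)=0$, and monotonicity of $G$ gives

$$\langle R(v)-R(v'),v-v'\rangle\ge\|R(v)-R(v')\|^2. \tag{11}$$

Write

$$R_j=R(v_j),\quad \xi_j=r_j-R_j,\quad \Delta_j=R_{j+1}-R_j,\quad a_j=x-v_j.$$

The $j$th sign search has initial error $d_j=\|R_j-r_{j-1}\|$ and final error $\|\xi_j\|$. By (10) and the choice of $\eta$ and $T$,

$$\|\xi_j\|\le\tfrac1{20}(d_j+\rho/M^2)\qquad\text{if }d_j\le5\rho. \tag{12}$$

Since $(j+1)a_{j+1}=j(a_j+r_j)$, we have

$$v_{j+1}-v_j=\frac{a_{j+1}}j-r_j=\frac{a_j-jr_j}{j+1}.$$

Inserting these two expressions in (11) yields

$$j(j+1)\|\Delta_j\|^2\le(j+1)\langle R_{j+1},a_{j+1}-jr_j\rangle-j\langle R_j,a_j-jr_j\rangle.$$

Define $V_j=\frac{j(j-1)}2\|R_j\|^2-j\langle R_j,a_j\rangle$, so that $V_1=0$. With $r_j=R_j+\xi_j$, the last inequality rearranges to

$$V_{j+1}-V_j\le-\frac{j(j+1)}2\|\Delta_j\|^2-j\langle(j+1)\Delta_j+R_j,\xi_j\rangle. \tag{13}$$

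Also, (11) gives $\langle R_j,v_j-u\rangle\ge\|R_j\|^2$, and hence

$$V_j\ge\tfrac12(j\|R_j\|)^2-\rho\,j\|R_j\|. \tag{14}$$

We prove by induction that $j\|R_j\|\le3\rho$ and $d_j\le5\rho$ for $j\le M$. For $j=1$, (11) gives $d_1=\|R_1\|\le\rho$. Assume both bounds for $j\le m<M$, and define $Y,Z\ge0$ by

$$Y^2=\sum_{j\le m}j(j+1)\|\Delta_j\|^2,\qquad Z^2=\sum_{j\le m}j^2\|\xi_j\|^2.$$

From (12), the bound $d_{j+1}\le\|\Delta_j\|+\|\xi_j\|$, and Minkowski's inequality, we get $20Z\le2\rho+\sqrt2\,Y+2Z$. Thus $Z\le(\rho+Y)/9$.

Now sum (13). The Cauchy-Schwarz inequality gives $\sum_{j\le m}\|\xi_j\|\le\pi Z/\sqrt6$, and then

$$\begin{aligned}V_{m+1}&\le-\tfrac12Y^2+\sqrt2\,YZ+4\rho Z\\&\le-\tfrac13Y^2+\tfrac{11}{18}\rho Y+\tfrac49\rho^2\le\rho^2.\end{aligned}$$

By (14), $(m+1)\|R_{m+1}\|\le(1+\sqrt3)\rho\le3\rho$. It follows that

$$d_{m+1}\le\|R_{m+1}\|+\|R_m\|+\|\xi_m\|\le\left(\tfrac32+3+\tfrac3{10}\right)\rho\le5\rho,$$

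which completes the induction.

For $\bar u=J(v_M)$ we obtain $\|G(\bar u)\|=N\|R_M\|\le3\rho/200$, and (12) gives $\|c_M-\bar u\|\le\rho$. If $\|c_{M+l}-\bar u\|\le2^{-l}\rho$, then (10) with step $2^{-l}\eta$ bounds the next error by $2^{-l}\rho/10$. Hence $\|c_{2M}-\bar u\|\le2^{-M}\rho$. □

We can now prove the two main results. The first needs no hypothesis beyond those of [3].

**Theorem 8.** *Let $g$ be continuous and monotone with $X^*\ne\emptyset$. Then $\|x_k-x^*\|$ is nonincreasing for every $x^*\in X^*$. Unless Algorithm 3 stops at a solution, $\{x_k\}$ and $\{z_k\}$ converge to the same point of $X^*$.*

*Proof.* Since $x^*\in H(z_k)$,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2. \tag{15}$$

So $\{x_k\}$ is bounded and $\|x_{k+1}-x_k\|\to0$. By (7), $\rho_k\to0$. Hence $\|x_{k+1}-z_k\|\to0$ and

$$\|g(z_k)\|\le\varepsilon_{k+1}\le\rho_{k+1}/\tau_0\to0.$$

Any accumulation point $\bar x$ of $\{x_k\}$ therefore belongs to $X^*$. Applying (15) with $x^*=\bar x$ shows that both sequences converge to $\bar x$. □

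**Theorem 9.** *Assume in addition that (2) holds with the value of $q$ used in Algorithm 3. Let*

$$D=\max\{\rho_0,\operatorname{dist}(x_0,X^*)\},\qquad 0<\varepsilon<\|g(x_0)\|,$$

*and let $\Omega$ be the closed ball of radius $22D$ about $x_0$. Let $\delta>0$ be such that $\|g(x)-g(x')\|\le\varepsilon/64$ whenever $x,x'\in\Omega$ and $\|x-x'\|\le\delta$. Put*

$$\ell=\log\frac{2D\|g(x_0)\|}{\rho_0\varepsilon},\qquad \mathcal N=\frac{LD}{\varepsilon}+\ell\log\Big(2+\frac D\delta\Big). \tag{16}$$

*Then Algorithm 3 produces a prediction with $\|g(z_k)\|\le\varepsilon$ within*

$$O_q\big(\mathcal N\log(2+n\mathcal N)\big) \tag{17}$$

*evaluations of $g$. If also $\|g(x)\|\ge\mu\operatorname{dist}(x,X^*)$ on $\Omega$ for some $\mu>0$, the term $LD/\varepsilon$ in (16) may be replaced by $L(\mu^{-1}+\tau_0)\ell$.*

*Proof.* By (15), $\|x_{k+1}-x_k\|\le\operatorname{dist}(x_k,X^*)\le D$ and $\|x_k-x_0\|\le2D$. Then (7) gives $\rho_k\le10D$. Let $m\ge1$ be the first index with $\varepsilon_m\le\varepsilon$. Since $\|g(z_{m-1})\|\le\varepsilon_m$, it suffices to count the evaluations in iterations $k<m$.

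Put $Q_k=\tau_k/\varepsilon_k=\rho_k/\varepsilon_k^2$. Step 4 and (6) give $Q_{k+1}\ge\frac85Q_k$. Moreover, $Q_0=\rho_0/\varepsilon_0^2$, $Q_{m-1}\le10D/\varepsilon^2$, and $\tau_k=\sqrt{\rho_kQ_k}$. Therefore

$$m=O(\ell),\qquad \sum_{k<m}\tau_k\le\frac{10D}\varepsilon\sum_{j\ge0}(5/8)^{j/2}\le\frac{48D}\varepsilon. \tag{18}$$

Fix $k<m$ and suppose that Step 2 reaches a value

$$N\ge\max\{\tau_kL,\ \log_2(2+D/\delta)\}.$$

By (6), Lemma 7 applies. Let $z$ be the output of Procedure 2 and $\bar u$ the point given by that lemma. By (4) and (6), both lie within $2\rho_k$ of $x_k$, and so belong to $\Omega$. Their distance is at most $10D\cdot2^{-200N}\le\delta$. Since $\varepsilon<\varepsilon_k$,

$$\begin{aligned}\|G_k(z)\|&\le\|G_k(\bar u)\|+\|z-\bar u\|+\tau_k\|g(z)-g(\bar u)\|\\&\le\left(\tfrac3{200}+2^{-200}+\tfrac1{64}\right)\rho_k\le\rho_k/32.\end{aligned}$$

Thus the last value of $N$ in iteration $k$ satisfies

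$$N_k\le2\big(\tau_kL+\log_2(2+D/\delta)\big).$$

Because $N$ doubles, the iteration costs $O_q(N_k\log(2nN_k))$ evaluations, including the safeguard points and the tests. By (18), $\sum_{k<m}N_k=O(\mathcal N)$, and (17) follows.

Finally assume the error bound. Let $k\ge1$ and $\tau_k\ge4/\mu$. By (6), $z_{k-1}\in\Omega$ and

$$\operatorname{dist}(x_k,X^*)\le\frac{\rho_{k-1}}{32}+\frac{\|g(z_{k-1})\|}\mu\le\frac{\rho_k}4.$$

By Lemma 4, $\tau_k$ is not doubled. Hence $\tau_k\le\max\{2\tau_0,8/\mu\}$ for all $k$, and the sum in (18) is $O((\mu^{-1}+\tau_0)\ell)$. □

A number $\delta$ as in Theorem 9 always exists, by uniform continuity on $\Omega$. If $g$ is Hölder continuous on $\Omega$ with exponent $\nu\in(0,1]$ and constant $H$, we may take $\delta=(\varepsilon/(64H))^{1/\nu}$. Then

$$\mathcal N=\frac{LD}\varepsilon+O\Big(\frac\ell\nu\log\Big(2+\frac{HD^\nu}\varepsilon\Big)\Big),$$

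so the exponent of $1/\varepsilon$ does not depend on $\nu$, and $H$ enters only through a logarithm.

*Remark 10.* For an $L_1$-Lipschitz map with $L$ comparable to $L_1$, (17) exceeds the bound of [6, 7] by a logarithmic factor. One more candidate in Step 2 removes this factor. On a monotone map with Lipschitz constant at most $1/\alpha$ and a zero within distance $\rho$, the method of [7] with step $\alpha$ has residual at most $2\rho/(\alpha t)$ after $t$ iterations. Run it on $G_k$ from $x_k$ with $t=E(N)$ and $\alpha=64/E(N)$. Its output satisfies (5) once $E(N)\ge64(1+\tau_kL_1)$. Theorems 8 and 9 remain valid. Since $2E(N)\le E(2N)\le4E(N)$, (18) gives the further bound $O(L_1D/\varepsilon)+O_q(\ell\log(2n))$.

## 3. Examples and Lower Bounds

Section 3.1 gives classes of systems that satisfy (2). Section 3.2 compares (17) with what other methods can achieve.

*3.1. Systems Satisfying the Secant Condition.* The multivariate spectral step of [3, 4] comes from fitting a diagonal matrix $\Lambda$ to the secant equation $\Lambda s=y$. Part (a) below shows that $L$ is controlled by the residual of a nonnegative fit, however large $\Lambda$ is. Part (b) also allows unbounded off-diagonal derivatives.

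**Proposition 11.** *Let $g$ be monotone.*

*(a) Suppose that for every secant pair $(s,y)$ there is a nonnegative diagonal matrix $\Lambda$ with $\|y-\Lambda s\|\le L_0\|s\|$. Then (2) holds with $L=L_0/\sqrt q$. This is the case if $g$ is a separable nondecreasing map plus an $L_0$-Lipschitz map. It is also the case if $g$ is $C^1$ and the off-diagonal part of its Jacobian has operator norm at most $L_0$ everywhere.*

*(b) Suppose that $g$ is $C^1$ and*

$$|\partial_jg^i(x)|\le P_{ij}\big(L+\partial_ig^i(x)\big)\qquad(j\ne i,\ x\in\mathbb R^n)$$

*for a fixed nonnegative matrix $P$ with $\|P\|\le\sqrt q$. Then (2) holds.*

*Proof.* (a) Every index counted in (2) satisfies $|(y-\Lambda s)^i|>L|s^i|$. If $L_0=0$, there is no such index. Otherwise, squaring and summing gives (2). For the first example, use the difference quotients of the separable part as $\Lambda$, with entry zero where $s^i=0$. For the second, write $y=As$, where $A$ is the average of the Jacobian along the segment. Take for $\Lambda$ the diagonal of $A$, which is nonnegative by monotonicity.

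(b) The entries of $A$ satisfy the same inequalities as those of the Jacobian. Let $|s|$ be the vector of absolute values. For an index counted in (2),

$$(L+A_{ii})(s^i)^2<-s^i\sum_{j\ne i}A_{ij}s^j\le(L+A_{ii})\,|s^i|\,(P|s|)^i.$$

Hence $|s^i|<(P|s|)^i$. Squaring and summing proves (2). □

All three test problems in the appendix of [3] are covered. The maps $g^i(x)=\frac i{10}(e^{x^i}-1)$ and $g^i(x)=x^i-\sin|x^i|$ have $L=0$. The third is the sum of the tridiagonal Laplacian and the separable map $(e^{x^i}-1)_i$, and it satisfies (2) with $q=1/4$ and $L=4$ in every dimension. The first and third are not globally Lipschitz.

*3.2. Comparison with Other Methods.* Yoon and Ryu [6] proved that every deterministic method needs $\Omega(L_0D/\varepsilon)$ evaluations on some monotone $L_0$-Lipschitz map with a zero within distance $D$, provided $n$ is at least a sufficiently large constant multiple of $L_0D/\varepsilon$. By Proposition 11(a) with $\Lambda=0$, these maps satisfy (2) with $L=L_0/\sqrt q$. For fixed $q$, the term $LD/\varepsilon$ in (16) is therefore unavoidable in high dimension.

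Call a method a *linear-span method* if every evaluation point lies in $x_0$ plus the span of the previously computed values of $g$. In the unconstrained case, this includes the extragradient method, its anchored variants [6, 7], and the scalar spectral projection method [2]. The classical residual-polynomial argument (see [24]) shows that no such method satisfies Theorem 9.

**Proposition 12.** *Let $n\ge2$, $g^i(x)=i^2x^i-1$, $x_0=0$, and $\varepsilon=1/(3\sqrt n)$. The first $n$ evaluation points of any linear-span method all have residual greater than $\varepsilon$. Algorithm 3 with $\rho_0=1$ and $q=1/4$ reaches residual $\varepsilon$ in $O(\log^3n)$ evaluations.*

*Proof.* By induction, the $t$th evaluation point $x$ of a linear-span method satisfies $g^i(x)=-p(i^2)$ for a polynomial $p$ of degree less than $t$ with $p(0)=1$. For $t\le n$, Lagrange interpolation gives $1=\sum_ib_ip(i^2)$, where

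$$|b_i|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2.$$

Hence $\|g(x)\|\ge1/(2\sqrt n)>\varepsilon$. For the second claim, apply Theorem 9 with $L=0$, $D\le2$, $\|g(x_0)\|=\sqrt n$, and $\delta=\varepsilon/(64n^2)$. Then $\mathcal N=O(\log^2n)$. □

The multivariate algorithm of [3], with fixed parameters, does not satisfy Theorem 9 either. By inequalities (8) and (22) of that paper, its trial points and its next iterate lie within $C\|g(x_k)\|$ of $x_k$, for a constant $C$. Take $n=1$, $g(x)=x^3$, and $0<Cx_0^2\le1/2$. Then $|x_k|$ is nonincreasing, and each of these points $x$ satisfies $x^{-2}\le x_k^{-2}+6C$. So $\Omega(\varepsilon^{-2/3})$ iterations are needed. Here $L=0$, and (17) is polylogarithmic in $1/\varepsilon$.

## 4. Conclusion

We have given a derivative-free prediction-correction method with linear storage that converges for every solvable continuous monotone system. Under the global secant condition (2), the leading term of its complexity depends on the one-sided constant $L$, and the continuity of $g$ enters through $\log(2+D/\delta)$. This yields an exponential advantage of coordinatewise step sizes over linear-span methods on an explicit family.

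The results are theoretical. The constants in Procedures 1 and 2 were chosen to simplify the proofs and are far too large for direct use, and no numerical experiments are reported. We have not determined whether the logarithmic factor in (17) or the restriction $q<1/2$ is necessary.

## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1999.

[2] L. Zhang and W. Zhou, "Spectral gradient projection method for solving nonlinear monotone equations," *Journal of Computational and Applied Mathematics*, vol. 196, pp. 478–484, 2006.

[3] G. Yu, S. Niu, J. Ma, and Y. Song, "An adaptive prediction-correction method for solving large-scale nonlinear systems of monotone equations with applications," *Abstract and Applied Analysis*, vol. 2013, Article ID 619123, 2013.

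[4] L. Han, G. Yu, and L. Guan, "Multivariate spectral gradient method for unconstrained optimization," *Applied Mathematics and Computation*, vol. 201, pp. 621–630, 2008.

[5] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[6] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *International Conference on Machine Learning*, 2021.

[7] S. Lee and D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," in *Advances in Neural Information Processing Systems*, 2021.

[8] D. Sun, L. Zhang, and W. Zhao, "Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity," arXiv:2607.07585, 2026.

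[9] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa, and A. Titov, "Generalized mirror prox for monotone variational inequalities: universality and inexact oracle," arXiv:1806.05140, 2018.

[10] T. Yoon, S. Choudhury, E. Greenberg, and N. Loizou, "Polyak-type extragradient methods for monotone root-finding problems," arXiv:2609.26581, 2026.

[11] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

[12] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," in *Advances in Neural Information Processing Systems*, 2023.

[13] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, "Gradient methods with online scaling," arXiv:2411.01803, 2024.

[14] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.

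[15] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

[16] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[17] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[18] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," in *Conference on Learning Theory*, 2020.

[19] H. Kesten, "Accelerated stochastic approximation," *Annals of Mathematical Statistics*, vol. 29, pp. 41–59, 1958.

[20] M. Riedmiller and H. Braun, "A direct adaptive method for faster backpropagation learning: the RPROP algorithm," in *IEEE International Conference on Neural Networks*, pp. 586–591, 1993.

[21] M. N. Vrahatis, G. D. Magoulas, and V. P. Plagianakos, "From linear to nonlinear iterative methods," *Applied Numerical Mathematics*, vol. 45, pp. 59–77, 2003.

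[22] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: new algorithms and better theory," in *International Conference on Machine Learning*, 2021.

[23] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[24] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.
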